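# ON THE EXACT MINIMIZATION OF BAKHTIN'S FUNCTION BY SIMULTANEOUS BISECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact optimal point of Bakhtin's allocation problem with $N$ rows and $L$ columns can be found deterministically in $N^{O(1)}L\log^4L$ operations, and in parallel time $N^{O(1)}\log^4L$ on $L$ processors. The operations are exact real arithmetic, comparison, $\ln$ and $\exp$, each at unit cost. The bounds do not depend on the numerical data.

We study the exact minimization of

$$\Phi=\sum_{j=1}^L v_j\prod_{i=1}^N\alpha_{ij}^{x_{ij}}\qquad(v_j>0,\ \ 0<\alpha_{ij}\le1)\tag{1}$$

over the matrices $X=(x_{ij})$ satisfying

$$\sum_{j=1}^Lx_{ij}=m_i\quad(m_i>0),\qquad x_{ij}\ge0.\tag{2}$$

Bakhtin [1] treated the case $v_j=1$, having settled $N=1,2$ with Krasnosel'skii and Levin. He reduced the problem to finding $N$ characteristic numbers. His Theorem 4 compares the ratio of two of them with a trial value by solving a problem with $N-1$ rows. The bisections are therefore nested, which gives a bound of the form $(N-1)!\,(C\log L)^{N-1}$ on the number of one-row problems.

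We give a comparison that needs no recursion (Theorem 3) and use it to bisect all the ratios together. The dependence on $N$ becomes polynomial, and the exponent of $\log L$ becomes an absolute constant (Theorem 4).

Other finite methods are due to Einbu [2] and Washburn [3]. The problem is a convex flow problem with gains, for which [4, 5] give approximation algorithms whose cost depends on the data and on the accuracy. Strongly polynomial methods are known for certain convex flows without gains [6] and for linear flows with gains [7]. Methods nearly linear in $L$ are known for quadratic transportation problems with $N$ fixed [8] and, with polynomial dependence on $N$, for the linear transportation problem [9, 10]. I know of no earlier exact method for (1) that is polynomial in $N$ and has either nearly linear work or polylogarithmic parallel time in $L$.

A row or column of $(\alpha_{ij})$ containing only ones can be discarded, so we suppose there are none. We also take $L\ge2$.

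**1.** We begin with notation. Put $a_{ij}=-\ln\alpha_{ij}$, and read $h_i/a_{ij}$ as $\infty$ when $a_{ij}=0$. For a positive vector $h$ of *prices* let

$$q_j(h)=\min_i h_i/a_{ij},\qquad y_j(h)=\max\{0,\ln(v_j/q_j(h))\}.$$

The rows attaining the minimum are **cheapest** for column $j$, and $y_j(h)$ is its **demand**.

A **state** is a pair $(h,X)$ with $X\ge0$, in which $x_{ij}>0$ only if $i$ is cheapest for $j$, and $\sum_ia_{ij}x_{ij}=y_j(h)$ for every $j$. The **surplus** of row $i$ is $e_i=h_i(m_i-\sum_jx_{ij})$. In every state

$$\sum_ih_ix_{ij}=q_j(h)y_j(h),\qquad \sum_ie_i=\sum_ih_im_i-\sum_jq_j(h)y_j(h).\tag{3}$$

By the Kuhn–Tucker conditions, $X^*$ is optimal if and only if it belongs to a state $(h^*,X^*)$ with zero surpluses. The optimal demands $y_j^*$ are unique by strict convexity. Hence so are the numbers $h_i^*=\max_ja_{ij}v_j\exp(-y_j^*)$, which are the **characteristic numbers** of [1].

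A **sweep** consists of $N^{O(1)}$ operations on common data, $N^{O(1)}$ operations for each column separately, and $N^{O(1)}$ sortings and prefix summations of arrays of length $N^{O(1)}L$. On a parallel random access machine, $n$ items can be sorted by comparisons in $O(\log n)$ steps with $n$ processors [11]. A sweep therefore takes $N^{O(1)}L\log L$ operations, or time $N^{O(1)}\log L$ on $L$ processors with concurrent reading.

**2.** A state with small positive surpluses gives exact information about $h^*$. The following is a version, for a whole set of columns, of the abundant-arc principle for network flows [12, 13].

**Theorem 1.** *Let all surpluses of a state $(h,X)$ be positive, and fix a row $i$. The sum of $h_ix_{ij}$ over the columns for which $i$ is not cheapest at $h^*$ is at most $e_1+\dots+e_N$.*

*Proof.* Take any two states $(h,X)$, $(h',X')$ and a number $0<\theta\le1$. Put

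$$\rho_k=h'_k/h_k,\qquad S=\{k:\rho_k<\theta\},\qquad J=\{j:q_j(h')<\theta q_j(h)\}.$$

If $x_{kj}>0$, then $q_j(h')\le\rho_kq_j(h)$. So in $X$ the rows of $S$ serve only columns of $J$. If $x'_{kj}>0$, the opposite inequality holds. So in $X'$ the columns of $J$ are served only by rows of $S$. Since $y_j(h')\ge y_j(h)$ on $J$,

$$\sum_{k\in S}\sum_jh_kx'_{kj}\ \ge\ \sum_{j\in J}q_j(h)y_j(h)\ =\ \sum_{k\in S}\sum_jh_kx_{kj}+\sum_{k\notin S,\,j\in J}h_kx_{kj}.$$

Consequently

$$\sum_{k\notin S,\,j\in J}h_kx_{kj}\le\sum_{k\in S}(e_k-e'_k/\rho_k).\tag{4}$$

First apply (4) with an optimal state unprimed, the given state primed, and $\theta=1$. The right side would be negative unless $S$ were empty, so $h\ge h^*$.

Now exchange the two states and take $\theta=h_i^*/h_i$. Then $i\notin S$. Every column with $x_{ij}>0$ for which $i$ is not cheapest at $h^*$ lies in $J$, so (4) gives the assertion. ∎

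**3.** In Sections 3–5 let $N\ge2$ and fix a positive trial vector $g$. For each column $j$ choose a row $\sigma(j)$ that is cheapest at $g$, and call it the **home** of $j$.

Let $Z_k(h)$ be what remains of $m_k$ after row $k$ has fully served those of its own columns for which it is cheapest at $h$. Explicitly,

$$Z_k(h)=m_k-\sum_{\sigma(j)=k,\ h_k\le\ell_j}\frac1{a_{kj}}\ln\frac{a_{kj}v_j}{h_k},\qquad \ell_j=a_{kj}\min\Big\{v_j,\ \min_{i\ne k}\frac{h_i}{a_{ij}}\Big\}.\tag{5}$$

The coordinates other than $h_k$ may be infinite. The **plain state** at $h$ gives each column wholly to its home if the home is cheapest, and otherwise to its first cheapest row. The definitions give four facts.

(a) $Z_k$ is nondecreasing in $h_k$ and nonincreasing in the other coordinates.

(b) $Z_k(ch)\le Z_k(h)$ for $0<c\le1$.

(c) $Z_k$ does not change when $h_i$, $i\ne k$, varies subject to $h_i/g_i\ge h_k/g_k$. Indeed, then $h_i/a_{ij}\ge h_k/a_{kj}$ whenever $\sigma(j)=k$.

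(d) Every state satisfies $h_kZ_k(h)\le e_k+\sum_{\sigma(j)\ne k}h_kx_{kj}$. The plain state satisfies $e_k\le h_kZ_k(h)$.

For $t>0$ put

$$\mathcal P(t)=\{h>0:\ h_kZ_k(h)\le t\ \text{ for all }k\}.$$

If $B>0$, or if $B=0<A$, let $U_{A,B}(t)$ be the unique solution of $U(A+B\ln U)=t$. The algorithm will never need to evaluate this function exactly.

**Lemma.** *The set $\mathcal P(t)$ has a greatest element $P(t)$, which is continuous and nondecreasing in $t$. A vector $h^0\in\mathcal P(3t)$ with $h^0\ge P(t)$ can be found in $O(N)$ sweeps.*

*Proof.* We fix the coordinates one at a time, as in Dijkstra's method. Initially all are infinite and $\rho=0$.

For an unfixed row $k$, regard $Z_k$ as a function of $\pi=h_k$, the other coordinates having their current values. Order the numbers $\ell_j$ with $\sigma(j)=k$ as $\ell_{(1)}\le\dots\le\ell_{(p)}$, and put $\ell_{(p+1)}=\infty$. Let $A_r+B_r\ln\pi$ be the expression (5) with the sum taken over the positions $r,\dots,p$. For $\pi\le\ell_{(r)}$ it is at least $Z_k$, with equality for the least such $r$. Hence $\pi Z_k\le t$ holds exactly when $\pi$ is at most

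$$\pi_k(t)=\max_r\min\{\ell_{(r)},U_{A_r,B_r}(t)\}.\tag{6}$$

Let $t'\ge t$. At each step take any numbers $\pi_k\in[\pi_k(t),\pi_k(t')]$ for the unfixed rows, and select a row $k$ with least $\pi_k/g_k$. Replace $\rho$ by $\max\{\rho,\pi_k/g_k\}$ and fix $h_k=\rho g_k$.

Every unfixed row $i$ always satisfies $\rho g_i\le\pi_i(t')$. Updating $\rho$ preserves this by the choice of $k$, and fixing $h_k$ preserves it by (c). Thus $h_kZ_k\le t'$ when $k$ is fixed, and by (c) this remains true afterwards. So the final vector lies in $\mathcal P(t')$.

If $h'\in\mathcal P(t)$, then (a) and induction on the steps give $h'_k\le\pi_k(t)\le h_k$. For $t'=t$ the procedure therefore produces the greatest element of $\mathcal P(t)$. By (b), $cP(t)\le P(ct)\le P(t)$ for $0<c\le1$, which proves continuity.

For $t'=3t$ it suffices to replace each $U_{A,B}(t)$ in (6) by a number between $U_{A,B}(t)$ and $U_{A,B}(3t)$. The case $B=0$ is trivial. Otherwise $U_{A,B}(t)=\exp(s-A/B)$, where $s\exp s=z$ and $z=(t/B)\exp(A/B)$. Take

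$$\tilde s=z\quad(z\le1),\qquad \tilde s=\ln z-\ln\frac{1+\ln z}2\quad(z>1).$$

In the second case $(1+\ln z)/2\le\tilde s\le1+\ln z$. In both cases $z\le\tilde s\exp\tilde s\le3z$, as required. ∎

We now measure how much can be left over when the demands at $P=P(t)$ are met. For $\xi\ge0$ write $\xi P=(\xi_iP_i)$, and set

$$f_t(\xi)=\frac1t\Big(\sum_i\xi_iP_im_i-\sum_jq_j(\xi P)\,y_j(P)\Big),\qquad \Lambda(t)=\min_{\xi\ge0,\ \sum\xi_i=1}f_t(\xi).$$

The function $f_t$ is positively homogeneous, and $\Lambda$ is continuous. For any state,

$$h\ge P(t)\quad\Longrightarrow\quad\sum_ie_i\ge t\Lambda(t)\sum_ih_i/P_i,\tag{7}$$

$$h\le P(t),\ \ e\ge0\quad\Longrightarrow\quad t\Lambda(t)\ge\min_ie_i.\tag{8}$$

For (7), use (3) and $y_j(h)\le y_j(P)$, and take $\xi_i=h_i/P_i$. For (8), use

$$q_j(\xi P)y_j(P)\le q_j(\xi P)y_j(h)\le\sum_i\xi_iP_ix_{ij},$$

which gives $tf_t(\xi)\ge\sum_i\xi_ie_iP_i/h_i$.

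**4.** Call a pair $(i,k)$ of distinct rows **separating** if some column $j$ with $a_{ij}a_{kj}>0$ satisfies

$$h_i^*/h_k^*\le a_{ij}/a_{kj}\le g_i/g_k.\tag{9}$$

Put $\lambda=1/(4N^2)$.

**Theorem 2.** *For any $t>0$ there is a test, using $N^{O(1)}$ sweeps, which finds a separating pair, or establishes that $\Lambda(t)<\lambda$, or establishes that $\Lambda(t)\ge2\lambda$.*

*Proof.* We change the prices on one side of a gap in the surpluses, and measure progress by a sum of squares. These devices come from algorithms for linear markets [14, 15].

*Moves.* Given a state and a nonempty set $S$ of rows, multiply the prices in $S$ by a factor $c$ which moves continuously away from 1. Maintain a state as follows.

- When $c$ increases, the entries of a column served by $S$ shrink in proportion to its demand. If an outside row is or becomes cheapest, $c$ pauses while the part served by $S$ is transferred continuously to that row.
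- When $c$ decreases, additional demand goes to a cheapest row of $S$. If a row of $S$ is or becomes cheapest for a column served outside, $c$ pauses while the outside part is transferred continuously to that row.

Columns transferred at the same value of $c$ are transferred in equal proportions. Every row sum changes monotonically, in one direction on $S$ and in the other outside $S$.

Let $D_i$ be the absolute change of the $i$-th row sum multiplied by the old price $h_i$, and put $D=\sum_{i\in S}D_i$. Transfers take place between equally cheap rows, so

$$\sum_{i\notin S}D_i\le\max\{c,1\}\,D.\tag{10}$$

The new surpluses are $c(e_i\pm D_i)$ on $S$ and $e_i\mp D_i$ outside, the upper signs belonging to an upward move.

For a given $\delta>0$, a *move* ends as soon as $D=\delta/5$ or $|c-1|=1/(4N)$. The contribution of a column to $D$ is monotone and piecewise affine in $\ln c$, with at most three pieces and one jump. Hence a move takes $O(1)$ sweeps.

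In each of the two stages below we choose $b>0$ and put $\delta=b/N$. Whenever some surplus lies outside $[b,2b]$, there is an interval $(\theta,\theta+\delta)\subset[b,2b]$ containing no surplus.

*First stage.* Let $b=3t/2$ and start from the plain state at the vector $h^0$ of the Lemma. By (d), all $e_i\le2b$. While some $e_i<b$, make an upward move with $S=\{i:e_i\le\theta\}$. Since $c(\theta+\delta/5)\le\theta+\delta$, all surpluses remain at most $2b$.

Suppose that $\Lambda(t)\ge\lambda$. Then (7) shows that throughout this stage

$$|e_i|\le3Nt,\qquad P\le h\le(3N/\lambda)P.$$

The sum of $\ln c$ over all moves is therefore $O(N\log N)$. In particular, only $O(N^2\log N)$ moves end with $c=1+1/(4N)$.

To count the other moves, use $\Psi=\sum_i(2b-e_i)^2$, which is initially $O(N^3t^2)$. Put $H=2b-\theta-\delta$. Then $2b-e_i\ge H+\delta$ on $S$, and $0\le2b-e_i\le H$ outside. By (10), the changes $\pm D_i$ increase $\Psi$ by at most

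$$-2(H+\delta)D+2HcD+(1+c^2)D^2\le-\delta D+O((c-1)t^2).$$

The subsequent multiplication by $c$ adds $O((c-1)N^3t^2)$. So $O(N^6\log N)$ moves end with $D=\delta/5$.

Thus, if the stage has not finished after $CN^7$ moves, for a suitable absolute constant $C$, we may report that $\Lambda(t)<\lambda$.

*Second stage.* Otherwise put $b=2\lambda t$; all surpluses are at least $b$. While some $e_i>2b$, make a downward move with $S=\{i:e_i\ge\theta+\delta\}$. Since $c(\theta+4\delta/5)\ge\theta$, all surpluses remain at least $b$.

By (10), the changes $\mp D_i$ increase $\sum_ie_i^2$ by at most

$$-2(\theta+\delta)D+2\theta D+2D^2\le-\delta D.$$

Multiplication by $c$ lowers this sum by at least a further $(1-c)b^2$. Every move therefore lowers it by at least $\delta^2/5$. It starts at no more than $9Nt^2$, so after $O(N^7)$ moves we have $b\le e_i\le2b$ for all $i$.

*The answer.* For $i\ne k$ compute $F_{ik}=\sum_{\sigma(j)=k}h_ix_{ij}$. If some $F_{ik}>2Nb$, then by Theorem 1 row $i$ is cheapest at $h^*$ for some column with home $k$. This gives (9).

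Otherwise (d) gives

$$h_iZ_i(h)\le2b+2N(N-1)b\le t\qquad\text{for all }i.$$

Hence $h\le P(t)$, and (8) gives $\Lambda(t)\ge b/t=2\lambda$. ∎

**5.** The next statement takes the place of Bakhtin's Theorem 4.

**Theorem 3.** *For any positive vector $g$, one can find either $h^*$ or a separating pair in $N^{O(1)}\log^2L$ sweeps.*

*Proof.* We apply Megiddo's parametric search [16] to the test of Theorem 2. If any test finds a separating pair we stop, so suppose that none does.

We maintain an interval $I=(t_-,t_+)$ such that

$$\Lambda(t_+)\ge2\lambda,\qquad\text{and either }\ t_-=0\ \text{ or }\ \Lambda(t_-)<\lambda.\tag{11}$$

Initially $t_-=0$ and $t_+=\max_{i,j}m_ia_{ij}v_j$. All demands vanish at the vector $(t_+/m_i)$, so this vector lies in $\mathcal P(t_+)$, and $\Lambda(t_+)\ge1$. A test at a point of $I$ lets us move one end of $I$ to that point. No monotonicity of $\Lambda$ is needed.

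*Comparisons.* Call the positive constants and the functions $U_{A,B}$ *basic*. A positive multiple of a basic function is basic. We shall compare basic functions with one another. For basic $U$ we shall also compare expressions

$$U(t)\,\big(A'+B'\ln U(t)\big)/t\tag{12}$$

with constants.

Each such comparison has at most one critical value of $t$, on each side of which its outcome is constant, and this value can be computed in $O(1)$ operations. To see this, let $U=U_{A,B}$. Then (12) equals $(A'+B'\ln U)/(A+B\ln U)$, with positive denominator, and $U-U_{A',B'}$ has the sign of $(A'-A)+(B'-B)\ln U$. In every case we need only the sign of an affine function of $\ln U$. The function $U$ is increasing, and can equal $\pi$ only at $t=\pi(A+B\ln\pi)$. Comparisons involving only constant basic functions are immediate.

A batch of $N^{O(1)}L$ comparisons is *resolved* by testing repeatedly at the median of the critical values still inside $I$. After $O(\log(NL))$ tests, all its outcomes are constant on $I$.

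*Reducing the interval.* Run the procedure of the Lemma with $t'=t$ and with $t$ left symbolic. The $\ell_j$ are minima of basic functions. We sort them by the parallel method of [11] and find the maxima (6) by tournaments. After resolving $O(N\log L)$ batches, we know each $P_i(t)$ on $I$ as a basic function.

With $O(1)$ further batches we make constant on $I$ the cheapest rows of every column, and whether its demand is positive. The plain state at $P(t)$ then gives column $j$ to a fixed row $\nu(j)$. For this state put

$$\varepsilon_i=e_i/t,\qquad w_j=q_jy_j/t,\qquad r_{ij}=a_{ij}q_j/P_i.$$

Here $\varepsilon_i\le1$ by (d), and $0\le r_{ij}\le1$. The functions $\varepsilon_i$ and $w_j$ have the form (12), and each nonzero $r_{ij}$ is a ratio of basic functions.

Let $\zeta=\lambda/(2L+2N)$. By bisection on the values of these functions, using $O(\log(NL))$ batches, we arrange that each of

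$$\max\{\varepsilon_i,-N\},\qquad\min\{w_j,N\},\qquad r_{ij}$$

varies by at most $\zeta$ on $I$. In all, $N^{O(1)}\log^2L$ tests have been made.

*Stability.* We claim that

$$\Lambda(t')\ge\Lambda(t)-\lambda/2\qquad\text{whenever }t,t'\in I\text{ and }\Lambda(t)\ge0.\tag{13}$$

In the present notation

$$f_t(\xi)=\sum_i\xi_i\varepsilon_i+\sum_jw_j\Big(\xi_{\nu(j)}-\min_{i:\,a_{ij}>0}\xi_i/r_{ij}\Big).$$

By the minimax theorem, $\Lambda(t)$ is the largest $\mu$ for which there are numbers $\varphi_{ij}\ge0$, indexed by the pairs with $a_{ij}>0$, such that

$$R_j:=\sum_ir_{ij}\varphi_{ij}\le w_j,\qquad \varepsilon_i-\sum_j\varphi_{ij}+\sum_{\nu(j)=i}R_j\ge\mu\qquad\text{for all }i,j.\tag{14}$$

For $\mu=\Lambda(t)$ choose a solution with least $\sum\varphi_{ij}$. Regard $\varphi_{ij}$ as a flow from row $i$ to row $\nu(j)$. This flow has no directed cycle or loop: since $r_{ij}\le1$, subtracting the same small amount along one would preserve (14).

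Order the rows so that all flow goes forward. Summing the second inequalities of (14) over the rows preceding $i$ shows that at most $N-1$ leaves them. Thus

$$\sum_{\nu(j)=i}\sum_k\varphi_{kj}\le N-1,\qquad R_j\le\min\{w_j,N\},\qquad\varepsilon_i\ge1-N.$$

Now pass to the data at $t'$, marked by primes. Scale down each column of $\varphi$, if necessary, just enough to respect $w'_j$. The new value of $R_j$ is

$$\min\Big\{w'_j,\ \sum_kr'_{kj}\varphi_{kj}\Big\}\ge R_j-\zeta\Big(1+\sum_k\varphi_{kj}\Big).$$

Also $\varepsilon_i'\ge\varepsilon_i-\zeta$. Hence (14) holds at $t'$ with $\mu$ reduced by $\zeta(L+N)=\lambda/2$. This proves (13).

*Passage to the limit.* Letting $t\to t_+$ in (13) gives $\Lambda\ge3\lambda/2$ throughout $I$. By continuity and (11), we must have $t_-=0$.

Taking $\xi_i=1/P_i$ in the inequality $f_t(\xi)\ge0$ shows that the demands at $P(t)$ stay bounded as $t\to0$. Every row has a positive $a_{ij}$, so the limit $P(0)$ is a positive vector.

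Taking all $\xi_i=1$ gives $\sum_i\varepsilon_i\ge0$, and hence $|e_i|\le Nt$. The plain states therefore converge to a state with zero surpluses, and $h^*=P(0)$. Each coordinate of this limit is either a known constant or a number $\exp(-A/B)$ with $A,B$ known. ∎

**6.** We turn to the bisection. Medians chosen separately for the different ratios $h_i^*/h_k^*$ need not come from a single vector $g$. We handle this by reweighting, in the manner of Clarkson [17].

For each ordered pair $(i,k)$ of distinct rows, let $\Gamma_{ik}$ be the set consisting of 0 and the numbers $a_{ij}/a_{kj}$ with $a_{ij}a_{kj}>0$. Give each element weight 1, and let $W_{ik}$ denote the current total weight. Keep also an upper bound $\beta_{ik}\ge h_i^*/h_k^*$, initially infinite.

At each step let $u_{ik}$ be the least $\gamma\in\Gamma_{ik}\cup\{\infty\}$ such that the elements $\ge\gamma$ weigh at most $W_{ik}/(2N)$. Put

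$$d_{ik}=\min\{u_{ik},\beta_{ik}\}>0.$$

A shortest-path computation on $N$ vertices, with lengths $\ln d_{ik}$, either shows that $\prod d_{ik}>1$ on every directed cycle or finds a simple cycle with $\prod d_{ik}\le1$. There are three cases.

I. *Every cycle has product greater than 1.* Shortest paths for slightly reduced lengths give a vector $g$ with $g_i/g_k<d_{ik}$ for all pairs. Apply Theorem 3, and stop if it yields $h^*$. If it yields a pair $(i,k)$, let $\gamma$ be the largest element of $\Gamma_{ik}$ not exceeding $g_i/g_k$. By (9),
$$h_i^*/h_k^*\le\gamma<d_{ik}.$$
Set $\beta_{ik}=\gamma$ and halve the weights of all elements $\ge\gamma$ in $\Gamma_{ik}$.

II. *The cycle found contains arcs with $u_{ik}<\beta_{ik}$.* For each such arc, double the weights of the elements $\ge u_{ik}$. At least one of these arcs satisfies $h_i^*/h_k^*\ge u_{ik}$, since otherwise the true ratios around the cycle would have product less than 1.

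III. *The cycle found has $d_{ik}=\beta_{ik}$ on all its arcs.* The true ratios have product 1, so $h_i^*/h_k^*=\beta_{ik}$ on every arc of the cycle. Stop.

To count the steps, let $\gamma^*_{ik}$ be the largest element of $\Gamma_{ik}$ not exceeding $h_i^*/h_k^*$, and let $W_{ik}^*$ be its weight. The sum

$$\Pi=\sum_{i\ne k}\ln(W_{ik}/W^*_{ik})$$

is nonnegative, and initially it is at most $N^2\ln(L+1)$.

In case I the total $W_{ik}$ is multiplied by at most $1-1/(4N)$. The weight $W^*_{ik}$ is halved only if $\gamma=h_i^*/h_k^*$. This happens at most once for each pair, because $\beta_{ik}$ decreases strictly. In case II, $\Pi$ falls by at least

$$\ln2-N\ln\Big(1+\frac1{2N}\Big)\ge\ln2-\frac12>\frac1{4N}.$$

So the process stops after at most $4N^3\ln(2L+2)+1$ steps.

If it stops in case III, we know a relation $h_k^*=\varkappa h_i^*$ and can apply Bakhtin's reduction. Replace rows $i,k$ by one row with total $m_i+\varkappa m_k$ and coefficients $\max\{a_{ij},a_{kj}/\varkappa\}$. The entries $x_{ij}^*+\varkappa x_{kj}^*$, with price $h_i^*$ and the other rows unchanged, form a state with zero surpluses. Hence the remaining characteristic numbers are preserved.

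We then start again on the smaller problem. These runs follow one another and are not nested. If only one row remains, its characteristic number is the root of

$$\sum_ja_{1j}^{-1}\max\{0,\ln(a_{1j}v_j/h)\}=m_1,$$

which takes $O(1)$ sweeps to find. Altogether, $h^*$ is obtained in $N^{O(1)}\log^3L$ sweeps.

**7.** It remains to recover an optimal point from the characteristic numbers. This completes the main result.

**Theorem 4.** *The characteristic numbers, the least value and an optimal point of (1) under the constraints (2) can be found exactly and deterministically in $N^{O(1)}\log^3L$ sweeps. With real arithmetic, comparison, $\ln$ and $\exp$ at unit cost, this takes $N^{O(1)}L\log^4L$ operations, or parallel time $N^{O(1)}\log^4L$ on $L$ processors.*

*Proof.* Find $h^*$ as in Section 6, and take any state at $h^*$ for the original problem. By (3) its surpluses sum to zero. We remove them by shortest augmenting paths on the rows alone; compare [18].

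Draw an arc $i\to k$ if there are columns $j$ for which $i$ is cheapest and $x_{kj}>0$. Its capacity is $\sum h_k^*x_{kj}$ over these columns.

Suppose the surpluses are not all zero, and let $S$ be the set of rows reachable from those with positive surplus. Let $J$ be the set of columns having a cheapest row in $S$. These columns are served only by $S$, so

$$\sum_{j\in J}q_jy_j=\sum_{i\in S}(h_i^*m_i-e_i).$$

In an optimal state the rows of $S$ are spent entirely on $J$, so the left side is at least $\sum_{i\in S}h_i^*m_i$. Hence $S$ contains a row with negative surplus.

Choose a shortest path from the rows with positive surplus to such a row. Send along it the least of its capacities and the absolute surpluses at its two ends. On an arc $i\to k$, do this by transferring to row $i$ the same proportion of every entry $x_{kj}$ counted in the capacity. One augmentation takes $O(1)$ sweeps.

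Let $d(\cdot)$ denote distance from the rows with positive surplus before the augmentation. An arc $i'\to i$ gains capacity only when $i$ receives, from its successor $k$ on the path, part of a column for which $i'$ is cheapest. Then $i'=k$ or the arc $i'\to k$ was already present, so

$$d(i')\ge d(k)-1=d(i).$$

It follows that distances never decrease, and that arcs from one distance level to the next gain no capacity. The vector $d$ can change at most $N^2$ times. While it stays fixed, each augmentation deletes an arc between consecutive levels or brings a surplus permanently to zero. After $O(N^4)$ augmentations all surpluses vanish, and $X$ is optimal. The least value is $\sum_j\min\{v_j,q_j(h^*)\}$. ∎

Two limitations should be noted. The bounds count operations on real numbers and make no assertion about bit complexity. Also, the power of $N$ has not been optimized: the proofs give $N^{13}L$ operations up to logarithmic factors. The method is thus meant for $L$ much larger than $N$, and for the first few values of $N$ nested bisection has fewer logarithmic factors.
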